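# Computing Sums with a Common Observation: Optimal Rates Within a Constant Factor for Conditionally Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters observe $(X,Z)$ and $(Y,Z)$, where $X-Z-Y$ is a Markov chain and $X,Y$ lie in a finite abelian group. A receiver that does not see $Z$ wants $X+Y$. For every such source, we give single-letter expressions for the excess of the optimal sum-rate over $H(X|Z)+H(Y|Z)$ that are accurate within a factor $3/2$ under vanishing error and a factor $2$ under zero error. The factor $3/2$ is the best possible for our expression. We also show that the Berger–Tung bound with common part is not tight for this class of sources, and we find the exact zero-error sum-rate under an explicit sufficient condition. For any number of conditionally independent sources over any finite group, we determine the whole rate region within a factor $2$ under vanishing error and $3$ under zero error.

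## I. Introduction

Körner and Marton [1] showed in 1979 that two transmitters using the same linear code can convey the modulo two sum of a symmetric pair of bits below the Slepian–Wolf sum-rate [2]. The ratio of the two rates can be arbitrarily large. Ahlswede and Han [3] later combined the two schemes, and Nair and Wang [4] obtained lower bounds beyond the cut-set bound. Recently, Tsujino and Watanabe [5] identified all binary sources for which Slepian–Wolf coding is optimal. The optimal sum-rate for general sources is unknown.

To study the cost of distributed processing, Sefidgaran and Tchamkerten [6] introduced a variant in which both transmitters also observe a variable $Z$ such that $X-Z-Y$. For binary sources and zero error, they proved a lower bound by a coupling argument and noted that it is tight in three degenerate cases. They left open how close any scheme comes to the optimum in general.

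Conditional independence makes random coding optimal in several problems where the receiver recovers or observes the conditioning variable [7], [8]. Here it need do neither. The transmitters can use part of their common observation as a key hidden from the receiver, and this obstructs the usual converse proofs.

We determine the optimal rates of this problem within universal constants, which to our knowledge had not been done before. Call *penalty* the excess of the sum-rate over $H(X|Z)+H(Y|Z)$. Under the Markov chain, we prove the following.

- A single-letter scheme, in which the transmitters shift their sources by opposite amounts, has at most $3/2$ times the optimal vanishing-error penalty. Over all groups this constant is sharp. A zero-error version of the scheme is within a factor $2$.
- Structured codes can therefore reduce the penalty of the Berger–Tung scheme with common part [9], [10] by a factor of at most $3/2$. We construct sources on which they reduce it by a factor of at least $5/4-o(1)$.
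- Under an explicit condition, the zero-error sum-rate is exactly $H(X)+H(Y)$. The condition covers all bits with $P(X=1|z)$ and $P(Y=1|z)$ in $[1/10,1/4]$.

The main converse runs one encoder on a simulated source and uses the resulting message to convert an arbitrary code into a shift code. Decoding messages taken from different runs is the cut-and-paste principle of simultaneous message complexity [11]. The single-letterization step is adapted from Zhao, Chia and Weissman [12]. The exact result combines the coupling of [6] with a change of joint distribution of the kind used in [13].

Section II states the problem, Section III the results for two transmitters, and Section IV their proofs. Section V treats any number of transmitters.

## II. Preliminaries

Let $\mathbb G$ be a finite abelian group. The case $\mathbb G=\mathbb F_2^k$ is the bitwise modulo two sum. In Sections II–IV, $X$ and $Y$ take values in $\mathbb G$, $Z$ takes values in a finite set $\mathcal Z$, and $X-Z-Y$ always holds. We write $S=X+Y$. Boldface denotes blocks of length $n$, the source is i.i.d., and logarithms are in base two.

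A scheme consists of messages $M_1=m_1(\mathbf X,\mathbf Z)$ and $M_2=m_2(\mathbf Y,\mathbf Z)$, a uniquely decodable binary code for each message, and a decoder $\mathcal D(M_1,M_2)$. The rate of a transmitter is its expected codeword length divided by $n$.

Let $R^*$ be the least number such that, for every $\varepsilon>0$ and all large $n$, some scheme has sum-rate at most $R^*+\varepsilon$ and $P(\mathcal D(M_1,M_2)\ne\mathbf S)\le\varepsilon$. Define $R_0^*$ in the same way with error probability zero, as in [6].

The cut-set bound reads
$$R_0^*\ge R^*\ge\max\{H(X,Y|Z),\,H(S)\}.$$
The first term equals $H(X|Z)+H(Y|Z)$ and is the optimal sum-rate when the receiver knows $Z$. The two penalties are
$$\Delta=R^*-H(X,Y|Z),\qquad \Delta_0=R_0^*-H(X,Y|Z).$$

The Berger–Tung bound with common part [9], [10], in its lossless form, gives $\Delta\le\Delta_{\rm BT}$, where
$$\Delta_{\rm BT}=\inf I(U,V_1,V_2;X,Y,Z)-H(X,Y|Z).$$
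The infimum is over finite auxiliaries with law $P(u|z)P(v_1|x,z,u)P(v_2|y,z,u)$ such that $S$ is a function of $(U,V_1,V_2)$.

A **shift** consists of a finite random variable $U$ with $U-Z-(X,Y)$ and a function $W=w(U,Z)\in\mathbb G$. The shifted sources are
$$X'=X+W,\qquad Y'=Y-W,\qquad T=(X',Y').$$
Their sum is still $S$. They satisfy
$$H(X'|U)=H(X|Z)+I(X';Z|U),\tag{1}$$
the analogous identity for $Y'$, and
$$I(U;Z)+H(T|U)=H(X,Y|Z)+I(U,T;Z).\tag{2}$$
Minimizing over shifts, define
$$F=\min I(U,T;Z),$$
$$F_0=\min\big[I(U;Z)+I(X';Z|U)+I(Y';Z|U)\big].$$

Each objective is $H(Z)$ plus an average over $u$ of a continuous function of $P_{Z|U=u}$ and $w(u,\cdot)$. By Carathéodory's theorem, the minima are attained with $|\mathcal U|\le|\mathcal Z|+1$. Choosing $V_1=X'$ and $V_2=Y'$ shows that $\Delta_{\rm BT}\le F$.

## III. Main Results

**Theorem 1.** *For every finite abelian group and every source with $X-Z-Y$,*
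$$\tfrac23F\le\Delta\le F\qquad\text{and}\qquad \tfrac12F_0\le\Delta\le\Delta_0\le F_0 .$$
*In particular, $\Delta_{\rm BT}\le\frac32\Delta$ and $\Delta_0\le2\Delta$.*

The same factors then hold for the sum-rates themselves. When $X,Y,Z$ are bits, $F$ equals $H(Z)$ minus the upper concave envelope, in $P_Z$, of
$$\max\{H(Z|X,Y),\ H(Z|X\oplus Z,Y\oplus Z)\}.$$

The next result shows that none of the factors in Theorem 1 can be replaced by $1$.

**Theorem 2.** *Let $m\ge1$ and $q=2^m$. There is a source over $\mathbb G=\mathbb F_2^{5m}$ with $X-Z-Y$ such that*
$$2m\le\Delta\le\Big(2+\frac2q\Big)m,\qquad F\ge3m-\log3,$$
$$\min\{\Delta_{\rm BT},\Delta_0\}\ge\Big(\frac52-\frac1{2q}\Big)m .$$

Hence the supremum of $F/\Delta$ over all groups and sources is exactly $3/2$. The supremum of $\Delta_{\rm BT}/\Delta$ lies in $[5/4,3/2]$, and that of $\Delta_0/\Delta$ lies in $[5/4,2]$. The Berger–Tung bound is strictly suboptimal for every $m\ge3$, although the two observations are independent given their common part.

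We next give a class on which $F_0$ is exact. For a distribution $Q$ on $\mathbb G\times\mathbb G\times\mathcal Z$, let $\lambda(x,y,z)=Q(x,y,z)/\sqrt{Q(x,y)}$, with $0/0=0$, and let
$$\Gamma_{z,\tilde z}(g)=\sum_{x,y}\lambda(x,y,z)\,\lambda(x+g,y-g,\tilde z).$$

**Theorem 3.** *Let $X-Z-Y$. Suppose some $Q$ satisfies $Q_{XZ}=P_{XZ}$, $Q_{YZ}=P_{YZ}$, $Q_{XY}=P_XP_Y$, and*
$$\Gamma_{z,\tilde z}(g)\le\Gamma_{z,\tilde z}(0)\quad\text{for all }z,\tilde z,g.\tag{3}$$
*Then $R_0^*=H(X)+H(Y)$ and $\Delta_0=F_0$. Such a $Q$ exists in each of the following cases.*

*(a) $\mathbb G=\mathbb F_2$, and $P(X=1|z)$ and $P(Y=1|z)$ lie in $[\frac1{10},\frac14]$ for all $z$.*

*(b) For all $x,y,z$ in the respective supports of $X,Y,Z$,*
$$\left|\frac{P(x|z)}{P_X(x)}+\frac{P(y|z)}{P_Y(y)}-2\right|\le\frac{1-\rho}{1+\rho},$$
*where $\rho=\max_{g\ne0}\sum_{x,y}\sqrt{P_X(x)P_X(x+g)P_Y(y)P_Y(y-g)}$.*

In (b), $\rho<1$ unless a nonzero translation preserves both marginals.

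The earlier bounds for this problem cannot exceed $H(X,Y)$. Indeed, the cut-set and Nair–Wang bounds hold under vanishing error, and the coupling bound of [6] is a bound on $\frac1nH(M_1,M_2)$. Theorem 3 thus improves strictly on all of them whenever it applies and $X,Y$ are dependent. Theorem 1 is a guarantee over all sources and need not beat the bound of [6] on a given binary source. The exact sum-rate for all binary sources remains open.

## IV. Proofs

The three lemmas used below are proved at the end of the section.

### Proof of Theorem 1

The upper bounds follow from (1), (2) and the next lemma.

**Lemma 1.** *Fix a shift and numbers $s_1,s_2\ge0$ with $s_1+s_2\ge I(U;Z)$. The rates $s_1+H(X'|U)$ and $s_2+H(Y'|U)$ are achievable with zero error. The rates $s_1+H(X'|U)$ and $s_2+H(Y'|X',U)$ are achievable with vanishing error.*

For the lower bounds, take schemes with error probability tending to zero and sum-rate at most $R^*+o(1)$. Put
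$$e_1=\tfrac1nH(M_1)-H(X|Z),\qquad e_2=\tfrac1nH(M_2)-H(Y|Z).$$
Unique decodability gives $e_1+e_2\le\Delta+o(1)$. We proceed in four steps.

*i. Information about $\mathbf Z$ in one message.* From $(\mathbf X,\mathbf Z,M_2)$ one can estimate $\mathbf Y$ by $\mathcal D(M_1,M_2)-\mathbf X$. Fano's inequality and the Markov chain give
$$H(M_2|\mathbf Z)\ge I(M_2;\mathbf Y|\mathbf X,\mathbf Z)\ge nH(Y|Z)-o(n).$$
Therefore
$$I(M_2;\mathbf Z)\le ne_2+o(n).\tag{4}$$

*ii. A reference message.* Given $\mathbf Z$, draw $\mathbf W$ from the conditional law of $\mathbf Y$, independently of $(\mathbf X,\mathbf Y)$. Let
$$V=m_2(\mathbf W,\mathbf Z),\qquad \mathbf T=(\mathbf X',\mathbf Y')=(\mathbf X+\mathbf W,\ \mathbf Y-\mathbf W).$$
By the Markov chain, $(\mathbf X,\mathbf W,\mathbf Z)$ has the same law as $(\mathbf X,\mathbf Y,\mathbf Z)$. So, with probability tending to one,
$$\mathbf X'=\mathcal D(M_1,V),\qquad \mathbf Y'=\mathcal D(M_1,M_2)-\mathcal D(M_1,V).$$
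By Fano's inequality,
$$H(\mathbf X'|V)\le H(M_1)+o(n),\qquad H(\mathbf T|V)\le H(M_1)+H(M_2)+o(n).\tag{5}$$
Moreover, $I(V;\mathbf Z)=I(M_2;\mathbf Z)$.

*iii. Reduction to one letter.*

**Lemma 2.** *Let $(V,\mathbf W)-\mathbf Z-(\mathbf X,\mathbf Y)$, with $V$ finite and $\mathbf W\in\mathbb G^n$, and define $\mathbf T$ as above. Then some shift satisfies*
$$nH(X'|U)\le H(\mathbf X'|V),\qquad nH(Y'|U)\le H(\mathbf Y'|V),$$
$$n\big[I(U;Z)+H(T|U)\big]\le I(V;\mathbf Z)+H(\mathbf T|V).$$

Combining this lemma with (1), (2), (4) and (5), we obtain a shift with
$$I(X';Z|U)\le e_1+o(1),\qquad I(U,T;Z)\le e_1+2e_2+o(1).\tag{6}$$

*iv. Conclusion.* By (6), $F\le e_1+2e_2+o(1)$. Exchanging the transmitters gives $F\le2e_1+e_2+o(1)$. Adding the two inequalities yields $2F\le3\Delta$.

Also, $I(U;Z)+I(Y';Z|U)\le I(U,T;Z)$. The shift in (6) therefore gives $F_0\le2e_1+2e_2+o(1)$, so $F_0\le2\Delta$. ∎

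### Proof of Theorem 2

Let $C_0,C_1,C_2,A,B$ be independent and uniform on $\mathbb F_q$. The common observation is the polynomial
$$Z(\tau)=C_0+C_1\tau+C_2\tau^2.$$
In $\mathbb F_q^5\cong\mathbb F_2^{5m}$, define
$$X=\big(A,\,Z(A),\,0,\,0,\,C_1+C_2A\big),\qquad Y=\big(0,\,0,\,B,\,Z(B),\,C_2B\big).$$
Then $X-Z-Y$, $H(Z)=3m$ and $H(X,Y|Z)=2m$. The sum is
$$S=\big(A,Z(A),B,Z(B),L\big),\qquad L=C_1+C_2(A+B).$$
We use the identity
$$Z(\tau)=Z(A)+L\,(\tau-A)+C_2(\tau-A)(\tau-B).\tag{7}$$
It shows that knowing $S$ is equivalent to knowing $A$, $B$ and the remainder of $Z$ modulo $(\tau-A)(\tau-B)$. Hence $H(S)=4m$ and $H(Z|S)=m$.

*i. Bounds on $\Delta$.* The cut-set bound gives $\Delta\ge2m$.

For the upper bound we use a scheme of Ahlswede–Han type. The transmitters send $(A,Z(A))$ and $(B,Z(B))$ uncoded, at sum-rate $4m$. By (7), the receiver then knows $L$ at every position where $A\ne B$.

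Each transmitter also multiplies the vector of its fifth coordinates by a common $\lceil n(1/q+2\varepsilon)\rceil\times n$ matrix $\mathsf H$ over $\mathbb F_q$, and sends the result. The receiver adds the two results and obtains $\mathsf H\mathbf L$.

With probability tending to one, at most $n(1/q+\varepsilon)$ entries of $\mathbf L$ are unknown. For a uniformly random $\mathsf H$, the corresponding columns are linearly dependent with probability at most $q^{-n\varepsilon}$. Some sequence of matrices therefore has vanishing error. Thus $R^*\le4m+2m/q$.

*ii. Lower bound on $F$.* It suffices to prove $H(Z|T,U=u)\le\log3$ for every shift and every $u$. Condition on $U=u$. Let $\pi$ be the conditional law of $Z$, and let $\omega(z)$ be the fifth coordinate of $w(u,z)$. The pair $(A,B)$ remains uniform and independent of $Z$.

The variable $T$ determines
$$N=\big(S,\ C_1+C_2A+\omega(Z)\big).$$
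Associate with each polynomial $z$ the point $\hat z=(c_0,c_1,c_2,\omega(z))\in\mathbb F_q^4$. By (7), two polynomials give the same $S$ at $(A,B)=(a,b)$ exactly when they differ by $t(\tau-a)(\tau-b)$ for some $t\in\mathbb F_q$. They give the same $N$ exactly when, in addition, their values of $\omega$ differ by $tb$. Equivalently, their associated points differ by $t\,v_{ab}$, where
$$v_{ab}=(ab,\ a+b,\ 1,\ b).$$

Set $f(\hat z)=\sqrt{\pi(z)}$, and $f=0$ elsewhere on $\mathbb F_q^4$. Every distribution $p$ satisfies $H(p)\le2\log\sum_j\sqrt{p_j}$. Applying this to each conditional law of $Z$ given $N$, and then Jensen's inequality, gives
$$2^{H(Z|N)}\le\sum_\nu\Big(\sum_z\sqrt{P(Z=z,N=\nu)}\Big)^2=\frac1{q^2}\sum_{a,b,t}\ \sum_{v\in\mathbb F_q^4}f(v)f(v+t\,v_{ab}).\tag{8}$$

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put $\hat f(\xi)=q^{-2}\sum_vf(v)\chi(\xi\cdot v)$. Then $\sum_\xi|\hat f(\xi)|^2=1$, and the right side of (8) equals
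$$q\sum_\xi|\hat f(\xi)|^2\,P(\xi\cdot v_{AB}=0).$$
For $\xi\ne0$, the expression $\xi\cdot v_{ab}$ is a nonzero polynomial in $(a,b)$ of degree at most two. It vanishes with probability at most $2/q$, so these terms contribute at most $2$.

The support of $f$ has at most $q^3$ points, so Cauchy–Schwarz gives $|\hat f(0)|^2\le1/q$. The term $\xi=0$ thus contributes at most $1$. Hence $H(Z|N)\le\log3$, as required.

*iii. Lower bounds on $\Delta_{\rm BT}$ and $\Delta_0$.* Fix any $n$. Let $U$ and $V=(V_1,V_2)$ be generated by
$$P(u|\mathbf z)\,P(v_1|\mathbf x,\mathbf z,u)\,P(v_2|\mathbf y,\mathbf z,u),$$
and suppose that $\mathbf S$ is a function of $(U,V)$. This covers the Berger–Tung auxiliaries, with $n=1$. It also covers zero-error schemes, with $U$ constant and $V_k=M_k$.

Keeping $(\mathbf Z,U)$ fixed, generate $V'=(V_1',V_2')$ from the same kernels with $\mathbf A$ and $\mathbf B$ exchanged, using fresh randomness. Then $(\mathbf Z,U,V')$ has the same law as $(\mathbf Z,U,V)$. The exchange only permutes the coordinates of $S$, so $(U,V')$ also determines $\mathbf S$.

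The triple $(U,V_1,V_2')$ describes a realization in which both transmitters use the points $\mathbf A$. Every such realization has positive probability, so the decoder is correct on it. The fifth coordinate of its output is $C_1$. Together with $L$, this reveals $C_2$, and hence $Z$, at every position where $A\ne B$. At each remaining position, $S$ leaves $q$ candidates for $Z$. Therefore
$$H(\mathbf Z|U,V,V')\le nm/q.$$

The variables $V$ and $V'$ are independent given $(\mathbf Z,\mathbf S,U)$. It follows that
$$I(\mathbf Z;V,V'|\mathbf S,U)\le I(\mathbf Z;V|\mathbf S,U)+I(\mathbf Z;V'|\mathbf S,U).$$
Rearranging,
$$2H(\mathbf Z|U,V)\le H(\mathbf Z|\mathbf S,U)+H(\mathbf Z|U,V,V')\le nm(1+1/q).$$
Since $(S,Z)$ determines $(X,Y)$, we conclude that
$$I(U,V;\mathbf X,\mathbf Y,\mathbf Z)=5nm-H(\mathbf Z|U,V)\ge nm\Big(\frac92-\frac1{2q}\Big).$$
For a zero-error scheme, the left side is $H(M_1,M_2)$, which is at most the expected total length. Dividing by $n$ and subtracting $2m$ proves both bounds. ∎

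### Proof of Theorem 3

The shift with $U$ constant and $W=0$ gives $\Delta_0\le F_0\le I(X;Z)+I(Y;Z)$. It remains to prove $R_0^*\ge H(X)+H(Y)$ and to verify the two cases. We need the following form of [6, Lemma 2].

**Lemma 3.** *For every zero-error scheme there is a map $g:\mathcal Z^n\times\mathcal Z^n\to\mathbb G^n$ with the following property. If $(\mathbf x,\mathbf y,\mathbf z)$ and $(\tilde{\mathbf x},\tilde{\mathbf y},\tilde{\mathbf z})$ have positive probability and produce the same messages, then*
$$\tilde{\mathbf x}=\mathbf x+g(\mathbf z,\tilde{\mathbf z}),\qquad\tilde{\mathbf y}=\mathbf y-g(\mathbf z,\tilde{\mathbf z}).$$

*i. The converse.* Run a zero-error scheme on $\Xi=(\mathbf X,\mathbf Y,\mathbf Z)$ drawn from $Q^n$. The input law of each transmitter is unchanged, and so is its rate. By the Markov chain, the support of $Q$ lies in that of $P$, so Lemma 3 applies.

Let $\tilde\Xi$ be a conditionally independent copy of $\Xi$ given $(M_1,M_2)$. Then
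$$H(\Xi,\tilde\Xi)=2nH_Q(X,Y,Z)-H(M_1,M_2).\tag{9}$$
Define $\Lambda(\xi,\tilde\xi)=\prod_i\lambda(\xi_i)\lambda(\tilde\xi_i)$. By Lemma 3 and (3), the sum of $\Lambda$ over the support of $(\Xi,\tilde\Xi)$ is at most
$$\sum_{\mathbf z,\tilde{\mathbf z}}\prod_i\Gamma_{z_i,\tilde z_i}\big(g_i(\mathbf z,\tilde{\mathbf z})\big)\le\Big(\sum_{z,\tilde z}\Gamma_{z,\tilde z}(0)\Big)^n=\Big(\sum_{x,y}Q(x,y)\Big)^n=1.$$
Both copies have law $Q^n$. Nonnegativity of relative entropy therefore gives
$$H(\Xi,\tilde\Xi)\le-\mathbb E\log\Lambda(\Xi,\tilde\Xi)=2nH_Q(X,Y,Z)-nH_Q(X,Y).$$
Comparing with (9), we get $H(M_1,M_2)\ge nH_Q(X,Y)=n\big(H(X)+H(Y)\big)$. The same bound holds for the expected total length.

*ii. Case (a).* Write $a_z=P(X=1|z)$ and $b_z=P(Y=1|z)$, with means $a$ and $b$. Let $\sigma=\mathbb E[a_Zb_Z]-ab$. Since $a_Z$ and $b_Z$ lie in $[0.1,0.25]$,
$$|\sigma|\le0.075^2,\qquad|\sigma|=\big|\mathbb E[(a_Z-0.1)(b_Z-b)]\big|\le0.15\,(a-0.1).$$
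Take $Q_Z=P_Z$ and
$$Q(x,y|z)=P(x|z)P(y|z)-\sigma(-1)^{x+y}.$$
This is nonnegative because $0.075^2<0.01$, and it has the three required marginals.

Put $r=(-1)^x$, $s=(-1)^y$, $\mu_z=1-2a_z$, $\nu_z=1-2b_z$, and
$$\kappa_p=\frac{\sqrt{1-p}-\sqrt p}{\sqrt{1-p}+\sqrt p}.$$
Then $\lambda(\cdot,\cdot,z)$ is a positive multiple of
$$\big[(1+\mu_zr)(1+\nu_zs)-4\sigma rs\big](1-\kappa_ar)(1-\kappa_bs).$$
Expand this in the orthogonal basis $1,r,s,rs$. Translation by $g=1$ changes the signs of the $r$ and $s$ terms only. So (3) holds if these two coefficients are nonnegative for every $z$.

With $p=\sin^2\theta$ we have $\kappa_p=\tan(\pi/4-\theta)$, whence $d\kappa_p/dp\le-1$. Since $\kappa_{0.1}=1/2$, it follows that $0\le\kappa_a\le\frac12-(a-0.1)$, and likewise for $b$. Also $\mu_z,\nu_z\in[0.5,0.8]$. The coefficient of $r$ is thus
$$(\mu_z-\kappa_a)(1-\nu_z\kappa_b)+4\sigma\kappa_b\ \ge\ 0.6\,(a-0.1)-0.3\,(a-0.1)\ \ge\ 0.$$
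The coefficient of $s$ is handled symmetrically.

*iii. Case (b).* Let $d_z(x,y)$ be the expression inside the absolute value, and let $\delta=(1-\rho)/(1+\rho)$. The distribution
$$Q(x,y,z)=P_X(x)P_Y(y)P_Z(z)\big(1+d_z(x,y)\big)$$
has the required marginals. Each $d_z$ has mean zero under $P_XP_Y$. Hence, for $g\ne0$,
$$\frac{\Gamma_{z,\tilde z}(g)}{P_Z(z)P_Z(\tilde z)}\le\rho(1+\delta)^2=1-\delta^2\le\frac{\Gamma_{z,\tilde z}(0)}{P_Z(z)P_Z(\tilde z)}.\qquad∎$$

### Proof of Lemma 1

By the covering lemma [14], there is a map $\mathbf z\mapsto\mathbf u(\mathbf z)$ with at most $2^{n(I(U;Z)+\varepsilon)}$ values such that $(\mathbf u(\mathbf Z),\mathbf Z)$ is jointly typical with probability tending to one. Both transmitters compute $\mathbf u$. They divide the bits of its index between them, at rates at most $s_1+\varepsilon$ and $s_2+\varepsilon$.

They then shift their sources by $w(u_i,z_i)$ at each position $i$. By the conditional typicality lemma [14], $(\mathbf u,\mathbf X',\mathbf Y')$ is jointly typical with probability tending to one.

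For zero error, Transmitter 1 sends a flag saying whether $(\mathbf u,\mathbf x')$ is jointly typical. If so, it sends the index of $\mathbf x'$ in the conditionally typical set, using $\lceil n(H(X'|U)+\varepsilon)\rceil$ bits. Otherwise it sends $\mathbf x'$ uncoded. Transmitter 2 does the same with $\mathbf y'$. Both codes are prefix-free, and the receiver always recovers $\mathbf x'+\mathbf y'$.

For vanishing error, the transmitters send random bin indices of $\mathbf x'$ and $\mathbf y'$, at rates $H(X'|U)+\varepsilon$ and $H(Y'|X',U)+\varepsilon$. The receiver knows $\mathbf u$ and decodes the two sequences successively by joint typicality. ∎

### Proof of Lemma 2

Let $U_i=(V,T^{i-1},Z_{i+1}^n)$. A telescoping sum gives
$$H(\mathbf T|V)-H(\mathbf Z|V)=\sum_i\big[H(T^i,Z_{i+1}^n|V)-H(T^{i-1},Z_i^n|V)\big]=\sum_i\big[H(T_i|U_i)-H(Z_i|U_i)\big].$$
Adding $H(\mathbf Z)=\sum_iH(Z_i)$ yields
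$$I(V;\mathbf Z)+H(\mathbf T|V)=\sum_i\big[I(U_i;Z_i)+H(T_i|U_i)\big].$$
The chain rule also gives $H(\mathbf X'|V)\ge\sum_iH(X_i'|U_i)$, and likewise for $\mathbf Y'$.

The pair $(U_i,W_i)$ is a function of $(V,\mathbf W,\mathbf Z,X^{i-1},Y^{i-1})$, so $(U_i,W_i)-Z_i-(X_i,Y_i)$. Let $J$ be an independent uniform time index and put $U'=(J,U_J)$. Then $(U',W_J)$ satisfies all three inequalities for the source $(X_J,Y_J,Z_J)$.

It remains to make the shift deterministic. By the functional representation lemma [14], we can realize $W_J$ as a function of $(U',\Omega,Z_J)$, where $\Omega$ is finite and independent of $(U',X_J,Y_J,Z_J)$. Set $U=(U',\Omega)$. This leaves the mutual information with $Z_J$ unchanged and does not increase the conditional entropies. ∎

### Proof of Lemma 3

Fix $\mathbf z$ and $\tilde{\mathbf z}$. Let $\mathcal A$ be the set of pairs $(\mathbf x,\tilde{\mathbf x})$ with $P(\mathbf x,\mathbf z)P(\tilde{\mathbf x},\tilde{\mathbf z})>0$ and $m_1(\mathbf x,\mathbf z)=m_1(\tilde{\mathbf x},\tilde{\mathbf z})$. Define $\mathcal B$ in the same way for Transmitter 2. We may assume that both sets are nonempty.

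Choose any element of each set. By the Markov chain, the two resulting triples have positive probability. They produce the same messages, so they have the same sum:
$$\tilde{\mathbf x}-\mathbf x=\mathbf y-\tilde{\mathbf y}.$$
The left side depends only on the element of $\mathcal A$, and the right side only on the element of $\mathcal B$. Both sides are therefore constant, and we call this constant $g(\mathbf z,\tilde{\mathbf z})$. ∎

## V. Generalization of Theorem 1

Let $\mathbb G$ now be any finite group, not necessarily abelian. Transmitter $k\in\{1,\dots,K\}$ observes $(X_k,Z)$, the sources $X_1,\dots,X_K$ are independent given $Z$, and the receiver wants $S=X_1X_2\cdots X_K$. Even for modulo two sums, the standard bounds $H(S)\le R^*\le KH(S)$ differ by a factor $K$. The constants below do not depend on $K$.

Write the rate of Transmitter $k$ as $H(X_k|Z)+e_k$. Let $\mathcal E$ and $\mathcal E_0$ be the closures of the sets of vectors $e=(e_1,\dots,e_K)$ achievable with vanishing error and with zero error, respectively.

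A shift now consists of $U$ with $U-Z-(X_1,\dots,X_K)$ and $\mathbb G$-valued functions $W_1,\dots,W_{K-1}$ of $(U,Z)$. With $W_0=W_K=1$, the shifted sources are
$$T_k=W_{k-1}X_kW_k^{-1},\qquad T=(T_1,\dots,T_K).$$
Their product is $S$. Let $\mathcal O$ be the set of vectors $e$ for which some shift satisfies
$$I(T_k;Z|U)\le e_k\ \text{ for all }k,\qquad I(U,T;Z)\le2\sum_ke_k.\tag{10}$$
By Carathéodory's theorem, $|\mathcal U|\le|\mathcal Z|+K+1$ suffices, so $\mathcal O$ is closed.

**Theorem 4.** *For every $K$, every finite group, and all sources that are independent given $Z$,*
$$2\mathcal O\subseteq\mathcal E\subseteq\mathcal O,\qquad3\mathcal O\subseteq\mathcal E_0\subseteq\mathcal O,\qquad2\mathcal E\subseteq\mathcal E_0 .$$

*Proof.* The proofs of Lemmas 1 and 2 use neither commutativity nor $K=2$. Thus, if $s_k\ge0$ and $\sum_ks_k\ge I(U;Z)$, the rates $s_k+H(T_k|U)$ are achievable with zero error. The rates $s_k+H(T_k|U,T_1,\dots,T_{k-1})$ are achievable with vanishing error. Lemma 2 holds with one inequality $nH(T_k|U)\le H(\mathbf T_k|V)$ for each $k$, together with the joint inequality.

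*i. Inner bounds.* Let $e$ satisfy (10). The choice $s_k=2e_k$ shows that $3e\in\mathcal E_0$.

Next, put $j_k=H(T_k|U,T_1,\dots,T_{k-1})-H(X_k|Z)$. Then $j_k\le e_k$ and $\sum_kj_k=I(T;Z|U)$. By (10), the numbers $s_k=2e_k-j_k$ are nonnegative and sum to at least $I(U;Z)$. Hence $2e\in\mathcal E$.

*ii. Outer bound.* Take vanishing-error schemes achieving $e$. Given $\mathbf Z$, draw independent copies $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_K$ of the sources. Let $V=(\tilde M_1,\dots,\tilde M_K)$ be their messages, and set $\mathbf W_k=\tilde{\mathbf X}_1\cdots\tilde{\mathbf X}_k$ for $k<K$.

With probability tending to one, the decoder applied to $V$ returns $\tilde{\mathbf S}=\tilde{\mathbf X}_1\cdots\tilde{\mathbf X}_K$. When $\tilde M_k$ is replaced by $M_k$, it returns
$$\mathbf S_k=\tilde{\mathbf X}_1\cdots\tilde{\mathbf X}_{k-1}\,\mathbf X_k\,\tilde{\mathbf X}_{k+1}\cdots\tilde{\mathbf X}_K .$$
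We have $\mathbf T_k=\mathbf S_k\tilde{\mathbf S}^{-1}$ for $k<K$, and $\mathbf T_K=\mathbf S_K$. Fano's inequality gives
$$H(\mathbf T_k|V)\le H(M_k)+o(n)\le n\big(H(X_k|Z)+e_k\big)+o(n).\tag{11}$$

Each source is determined by $S$ and the other sources, so the argument for (4) applies to every message. The messages $\tilde M_k$ are independent given $\mathbf Z$. Therefore
$$I(V;\mathbf Z)\le\sum_kI(\tilde M_k;\mathbf Z)\le n\sum_ke_k+o(n).\tag{12}$$
Since $H(\mathbf T|V)\le\sum_kH(\mathbf T_k|V)$, Lemma 2 turns (11) and (12) into (10), up to $o(1)$ terms. As $\mathcal O$ is closed, $\mathcal E_0\subseteq\mathcal E\subseteq\mathcal O$.

*iii. From vanishing error to zero error.* Treat each $n$-block in step ii as one source symbol. By functional representation, $(\mathbf W_1,\dots,\mathbf W_{K-1})$ is a function of $(V,\Omega,\mathbf Z)$ for an independent $\Omega$. So $U=(V,\Omega)$ defines a shift of the block source.

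Apply the zero-error part of Lemma 1 to this source with $s_k=ne_k+o(n)$, which (12) allows. Any symbols that do not fill a block are sent uncoded. By (11), the rate of Transmitter $k$ per original symbol is at most $H(X_k|Z)+2e_k+o(1)$. Hence $2e\in\mathcal E_0$. ∎
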